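\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\w}{\bs{w}}
\newcommand{\tw}{\tilde{\bs{w}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{A Short Convergence Proof for Diffusion LMS with Rank-Deficient Regression Data}
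\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the diffusion least mean-squares (LMS) algorithm that Abdolee, Champagne and Sayed proposed for estimating space-varying parameters over networks. Its regression covariances are rank-deficient, so its mean dynamics can have an eigenvalue at one. We give a short, self-contained proof of their steady-state mean-square theorem, under the original hypotheses and for arbitrary stochastic combination matrices. One application of the triangle inequality shows that the noise never reaches the eigenvalue at one, and what remains is a geometric series. The argument dispenses with calculations on Jordan factors and replaces a step of the original proof that is not justified. Their two theorems on the mean follow in a few lines. As a separate complement, we bound the error of the small step-size approximation in terms of which the mean-square theorem is stated.
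\end{abstract}

\begin{IEEEkeywords}
Diffusion adaptation, mean-square convergence, rank-deficient data, space-varying parameters.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{M}{ost} analyses of diffusion adaptation assume that the data determine the unknown parameter. The classical studies take the regression covariances to be positive definite \cite{lopes,cattivelli,sayed}. Later work requires only that their sum be positive definite over a strongly-connected network \cite{chen}, or imposes a similar condition on each sending component of a weakly-connected network \cite{ying}. The mean error dynamics are then stable. Such conditions can fail when a space-varying parameter is expanded in basis functions, because each node sees the expansion at only one point.

Rank-deficient data were studied for a stand-alone LMS filter in \cite{mclernon}, and for networks by Abdolee, Champagne and Sayed \cite{acs}. The analysis in \cite{acs} assumes neither connectivity nor observability, only that the powers of the mean transition matrix converge. It leads to the limit of the mean estimate \cite[Thm.~2]{acs} and culminates in the steady-state mean-square error \cite[Thm.~3]{acs}. The proofs, which are the only ones we know of, work with the factors of a Jordan decomposition and then check that the answers do not depend on the choice of factors. The central difficulty is to show that noise does not accumulate along the eigenvalue at one. In \cite{acs} this is inferred from the normal equations by treating the cross-correlation vectors as free variables, which they are not (see Remark~\ref{rem:gap}).

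In this paper, we settle that point directly and prove all three theorems of \cite{acs}. We measure a \emph{left} eigenvector for the eigenvalue one by the \emph{sum} of the lengths of its blocks. Combination cannot increase this sum, and adaptation strictly decreases it if any node has data in the direction of its block. An eigenvector for the eigenvalue one loses no length, so it is orthogonal to all the data and hence to the noise. The rest of the proof uses only the limit of the powers of the transition matrix.

The tools are classical. Arguing from equality in a norm bound is the standard way to find the fixed points of products of paracontractions \cite{nelson,elsner}. Paracontractions were combined with stochastic matrices and mixed norms, for deterministic distributed algorithms, in \cite{mou,fullmer}. Those works treat general stochastic matrices through norms of block-maximum type, under connectivity assumptions. Passing to the transpose and the dual norm is what lets us ignore the topology. Subtracting the limit from a convergent matrix, and the generalized inverse that results, are familiar from Markov chains \cite{meyer}. The error recursion and the final Kronecker summation are as in \cite{sayed,acs}.

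Section~\ref{sec:model} recalls the model and the algorithm. Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes. The proof of the main result, Theorem~\ref{thm:ms}, consists of the elementary relations (\ref{eq:noise}), (\ref{eq:strict}), (\ref{eq:split}) and Appendix~\ref{app:ms}.

\textit{Notation:} Random quantities are set in boldface. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, $\one$ for the all-ones vector, and $\|x\|^2_\Sigma=x^T\Sigma x$. Inequalities between symmetric matrices refer to the positive semidefinite order. For a block vector $x=\col\{x_1,\ldots,x_N\}$, we set $\|x\|_{b,\infty}=\max_k\|x_k\|$ and $\|x\|_{b,1}=\sum_k\|x_k\|$.

\section{Modeling and Problem Formulation}
\label{sec:model}
Node $k\in\{1,\ldots,N\}$ seeks a local parameter $h_k^o=B_kw^o\in\mathbb{R}^M$. The vector $w^o\in\mathbb{R}^{MN_b}$ is common to all nodes, and $B_k=I_M\otimes b_k^T$, where $b_k$ lists the values of $N_b$ basis functions at the node. At time $i\geq0$, the node observes a $1\times M$ regressor $\bs{u}_{k,i}$ and the scalar
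\begin{equation}
\bs{d}_k(i)=\bs{u}_{k,i}B_kw^o+\bs{v}_k(i).
\label{eq:model}
\end{equation}

\begin{assm}
\label{assm}
The regressors $\bs{u}_{k,i}$ and the noises $\bs{v}_k(i)$ have zero mean, are identically distributed over time, and are mutually independent over all $k$ and $i$. Their covariances are $R_{u,k}>0$ and $\sigma_{v,k}^2$. The initial estimates have finite second moments and are independent of the data.
\end{assm}

The effective regressor $\bs{u}_{k,i}B_k$ has covariance $\bar R_{u,k}=B_k^TR_{u,k}B_k$, which is singular whenever $N_b>1$.

Let $A_1=[a^{(1)}_{\ell,k}]$, $A_2=[a^{(2)}_{\ell,k}]$ and $C=[c_{\ell,k}]$ be nonnegative $N\times N$ matrices, supported on the links of the network, with
\begin{equation}
A_1^T\one=A_2^T\one=C\one=\one .
\end{equation}
Thus $A_1$ and $A_2$ are left-stochastic and $C$ is right-stochastic. With step-sizes $\mu_k$, the algorithm of \cite{acs} is
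\begin{align}
\bs{\phi}_{k,i-1}&=\sum_\ell a^{(1)}_{\ell,k}\w_{\ell,i-1},\label{eq:alg1}\\
\bs{\psi}_{k,i}&=\bs{\phi}_{k,i-1}+\mu_k\sum_\ell c_{\ell,k}B_\ell^T\bs{u}_{\ell,i}^T\nonumber\\
&\qquad\qquad\times\big(\bs{d}_\ell(i)-\bs{u}_{\ell,i}B_\ell\bs{\phi}_{k,i-1}\big),\\
\w_{k,i}&=\sum_\ell a^{(2)}_{\ell,k}\bs{\psi}_{\ell,i},\label{eq:alg3}
\end{align}
and $B_k\w_{k,i}$ is the estimate of $h_k^o$. Our aim is the limiting behavior of $\w_i=\col\{\w_{k,i}\}$ and of its error $\tw_i=\one\otimes w^o-\w_i$.

\section{Performance Analysis}
\label{sec:analysis}
We treat the mean first and the mean-square error second. A final subsection, on which the first two do not depend, examines the small step-size approximation.

\subsection{Mean Convergence}
The data enter the update of node $k$ through
\begin{align}
\bs{R}_{k,i}&\triangleq\sum_\ell c_{\ell,k}B_\ell^T\bs{u}_{\ell,i}^T\bs{u}_{\ell,i}B_\ell,\\
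\bs{g}_{k,i}&\triangleq\sum_\ell c_{\ell,k}B_\ell^T\bs{u}_{\ell,i}^T\bs{v}_\ell(i).
\end{align}
Put $R_k\triangleq\E\bs{R}_{k,i}=\sum_\ell c_{\ell,k}\bar R_{u,\ell}$. The noise $\bs{g}_{k,i}$ has zero mean. Since $0\leq c_{\ell,k}\leq1$, it satisfies
\begin{equation}
\E[\bs{g}_{k,i}\bs{g}_{k,i}^T]=\sum_\ell c_{\ell,k}^2\sigma_{v,\ell}^2\bar R_{u,\ell}\leq\Big(\max_\ell\sigma_{v,\ell}^2\Big)R_k .
\label{eq:noise}
\end{equation}
At the network level, let $\cA_m=A_m\otimes I_{MN_b}$ for $m=1,2$, and let $\cM=\diag\{\mu_kI_{MN_b}\}$, $\bs{\cR}_i=\diag\{\bs{R}_{k,i}\}$, $\cR=\diag\{R_k\}$ and $\bs{g}_i=\col\{\bs{g}_{k,i}\}$. Substituting (\ref{eq:model}) into (\ref{eq:alg1})--(\ref{eq:alg3}) gives
\begin{align}
\tw_i&=\bs{\cB}_i\tw_{i-1}-\cA_2^T\cM\bs{g}_i,\label{eq:error}\\
\bs{\cB}_i&\triangleq\cA_2^T(I-\cM\bs{\cR}_i)\cA_1^T.
\end{align}
Because $\bs{\cB}_i$ is independent of $\tw_{i-1}$,
\begin{equation}
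\E\tw_i=\cB^{i+1}\E\tw_{-1},\quad \cB\triangleq\cA_2^T(I-\cM\cR)\cA_1^T.
\label{eq:mean}
\end{equation}
The step-size condition of \cite{acs} is
\begin{equation}
\mu_k>0,\qquad \mu_k\lambda_{\max}(R_k)<2\qquad\text{for all }k.
\label{eq:step}
\end{equation}
It places the eigenvalues of the symmetric matrix $I-\mu_kR_k$ in $(-1,1]$. Therefore
\begin{equation}
\begin{gathered}
\|(I-\mu_kR_k)x\|\leq\|x\|\quad\text{for all }x,\\
\text{with equality only if }R_kx=0.
\end{gathered}
\label{eq:strict}
\end{equation}

\begin{thm}[{\cite[Thm.~1]{acs}}]
\label{thm:stable}
Let Assumption~\ref{assm} and (\ref{eq:step}) hold. If $\rho(\cB)<1$, then $\E\tw_i\to0$. If $\rho(\cB)=1$, then $\cR$ is singular and
\begin{equation}
\lim_{i\to\infty}\|\E\tw_i\|_{b,\infty}\leq\|\E\tw_{-1}\|_{b,\infty}.
\label{eq:bounded}
\end{equation}
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:mean}.
\end{proof}
The bound in \cite{acs} carries an additional factor, the norm of the diagonal matrix that marks the zero eigenvalues of $\cR$. That factor equals one when $\cR$ is singular, so the two statements agree.

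\textbf{Definition} \cite{acs}: The matrix $\cB$ is \emph{power convergent} if each of its eigenvalues either lies strictly inside the unit circle or equals one, and the Jordan blocks for the eigenvalue one are $1\times1$.

We use this hypothesis only through the existence of the limit of $\cB^j$. Define
\begin{equation}
\cP\triangleq\lim_{j\to\infty}\cB^j,\qquad\cS\triangleq\cB-\cP .
\end{equation}
Taking limits of products of powers gives $\cP\cB=\cB\cP=\cP^2=\cP$, so $\cS\cP=\cP\cS=0$. Hence
\begin{equation}
\cB^j=\cS^j+\cP\quad(j\geq1),\qquad\rho(\cS)<1,
\label{eq:split}
\end{equation}
where the second relation holds because the first forces $\cS^j\to0$.

Let $r\triangleq\col\{\sum_\ell c_{\ell,k}B_\ell^T\E[\bs{u}_{\ell,i}^T\bs{d}_\ell(i)]\}$ collect the cross-correlations. By (\ref{eq:model}), $r=\cR(\one\otimes w^o)$.

\begin{thm}[{\cite[Thm.~2]{acs}}]
\label{thm:mean}
Let Assumption~\ref{assm} and (\ref{eq:step}) hold, and let $\cB$ be power convergent. Then
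\begin{equation}
\lim_{i\to\infty}\E\w_i=\cP\,\E\w_{-1}+(I-\cB)^-\cA_2^T\cM r,
\label{eq:meanlimit}
\end{equation}
where $(I-\cB)^-\triangleq(I-\cS)^{-1}(I-\cP)$ is a reflexive generalized inverse of $I-\cB$.
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:mean}.
\end{proof}

\subsection{Mean-Square Error Convergence}
Let $\cY$ be the covariance of the driving term in (\ref{eq:error}):
\begin{equation}
\cY\triangleq\cA_2^T\cM\,\E[\bs{g}_i\bs{g}_i^T]\,\cM\cA_2 .
\end{equation}
For a weighting matrix $\Sigma\geq0$, recursion (\ref{eq:error}) yields the variance relation
\begin{equation}
\E\|\tw_i\|_\Sigma^2=\E\|\tw_{i-1}\|^2_{\Sigma'}+\Tr(\Sigma\cY),
\label{eq:variance}
\end{equation}
with $\Sigma'=\E[\bs{\cB}_i^T\Sigma\bs{\cB}_i]$. For small step-sizes, \cite{acs} replaces $\Sigma'$ by $\cB^T\Sigma\cB$, from which it differs by terms of second order in the step-sizes. Iterating then gives the following expression for $\E\|\tw_i\|_\Sigma^2$:
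\begin{align}
\xi_i(\Sigma)&\triangleq\E\|\tw_{-1}\|^2_{(\cB^T)^{i+1}\Sigma\cB^{i+1}}\nonumber\\
&\qquad+\sum_{j=0}^i\Tr\big((\cB^T)^j\Sigma\cB^j\cY\big).
\label{eq:xi}
\end{align}
The main theorem of \cite{acs} asserts that this expression converges and identifies its limit. Convergence is not automatic, since $\cB^j$ need not tend to zero. It rests on the identity
\begin{equation}
\cP\cY=0,
\label{eq:PY}
\end{equation}
which we establish as the first step of the proof.

\begin{thm}[{\cite[Thm.~3]{acs}}]
\label{thm:ms}
Let Assumption~\ref{assm} and (\ref{eq:step}) hold, and let $\cB$ be power convergent. Then, for every $\Sigma\geq0$,
\begin{align}
\lim_{i\to\infty}\xi_i(\Sigma)&=\E\|\tw_{-1}\|^2_{\cP^T\Sigma\cP}\nonumber\\
&\qquad+\vc(\cY)^T(I-\cF)^{-1}\vc(\Sigma),
\label{eq:mslimit}
\end{align}
where $\cF\triangleq(\cS\otimes\cS)^T$.
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:ms}.
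\end{proof}

\begin{remark}
These are exactly the formulas of \cite{acs}. There one writes $\cB=\cZ\,\diag\{J,I\}\cZ^{-1}$ with $\rho(J)<1$, $\cZ=[\cZ_1\;\cZ_2]$ and $\cZ^{-1}=\col\{\bar\cZ_1,\bar\cZ_2\}$. In that notation, $\cP=\cZ_2\bar\cZ_2$ and $\cS=\cZ_1J\bar\cZ_1$, so that
\begin{align*}
(I-\cB)^-&=\cZ_1(I-J)^{-1}\bar\cZ_1,\\
\cF&=\big((\cZ_1\otimes\cZ_1)(J\otimes J)(\bar\cZ_1\otimes\bar\cZ_1)\big)^T .
\end{align*}
No invariance check is needed, because $\cP$ and $\cS$ are defined from $\cB$ alone.\hfill$\blacksquare$
\end{remark}

\begin{remark}
\label{rem:gap}
In \cite[App.~D]{acs}, identity (\ref{eq:PY}) is derived from $\cP\cA_2^T\cM r=0$ on the grounds that the vectors $r_{du,k}=\E[\bs{u}_{k,i}^T\bs{d}_k(i)]$ are arbitrary. However, $r_{du,k}=R_{u,k}B_kw^o$. With the covariances fixed, these vectors jointly span at most $MN_b$ of the $MN$ available dimensions, and changing the covariances changes $\cB$. The next example shows that the inference is invalid without the strict inequality in (\ref{eq:step}), which that derivation does not invoke.\hfill$\blacksquare$
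\end{remark}

\noindent\emph{Example:} Take $N=3$, $M=N_b=1$, $B_1=B_2=1$, $B_3=0$, $R_{u,k}=\sigma_{v,k}^2=1$ and $A_1=C=I$. Choose $\mu_k=2$, on the boundary of (\ref{eq:step}), and
\[
A_2^T=\begin{bmatrix}0&\frac12&\frac12\\1&0&0\\0&1&0\end{bmatrix},\quad\text{so}\quad
\cB=\begin{bmatrix}0&-\frac12&\frac12\\-1&0&0\\0&-1&0\end{bmatrix}.
\]
The characteristic polynomial of $\cB$ is $(\lambda-1)(\lambda^2+\lambda+\frac12)$, so $\cB$ is power convergent. The rows of $\cP$ are multiples of $y^T=[2,-2,1]$, and $y^T\cA_2^T\cM=[-4,4,2]$. Since $r=\col\{w^o,w^o,0\}$, we have $\cP\cA_2^T\cM r=0$ for every $w^o$. Nevertheless $y^T\cY y=32$, and (\ref{eq:xi}) diverges for $\Sigma=yy^T$.\hfill$\blacksquare$

\subsection{Accuracy of the Small Step-Size Approximation}
Theorem~\ref{thm:ms} concerns the approximation (\ref{eq:xi}), and its formula is not exact for (\ref{eq:variance}). For one node with a scalar standard Gaussian regressor, $\Sigma=1$ and $\mu<2/3$, the two limits are $\mu\sigma_v^2/(2-\mu)$ and $\mu\sigma_v^2/(2-3\mu)$, respectively. A quantitative form of our argument shows that the discrepancy is small in general.

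Suppose that the regressors have finite fourth moments. If $R_kx=0$, then $\bs{R}_{k,i}x=0$ almost surely, because $\bs{R}_{k,i}\geq0$ has mean $R_k$. Hence there is a constant $\beta$, independent of $A_1$, $A_2$ and the step-sizes, such that
\begin{equation}
\E(\bs{R}_{k,i}-R_k)^2\leq\beta R_k\quad\text{for all }k.
\label{eq:beta}
\end{equation}
Let $K_i=\E[\tw_i\tw_i^T]$ be the true second moment. Its approximation is given by $\hat K_{-1}=K_{-1}$ and $\hat K_i=\cB\hat K_{i-1}\cB^T+\cY$. Since $\xi_i(\Sigma)=\Tr(\Sigma\hat K_i)$, Theorem~\ref{thm:ms} shows that $\hat K_i$ tends to a limit $\hat K_\infty$, and (\ref{eq:mslimit}) equals $\Tr(\Sigma\hat K_\infty)$. For $K\geq0$, let $\nu(K)$ denote the largest norm among its $N$ diagonal blocks.

\begin{thm}
\label{thm:exact}
In addition to the hypotheses of Theorem~\ref{thm:ms}, assume (\ref{eq:beta}), $\mu_k\lambda_{\max}(R_k)\leq1$ for all $k$, and $\epsilon\triangleq\beta\max_k\mu_k<1$. Then $K_i$ converges to a limit $K_\infty\geq\hat K_\infty$, and
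\begin{equation}
\nu(K_\infty-\hat K_\infty)\leq\frac{\epsilon}{1-\epsilon}\,\nu(\hat K_\infty).
\label{eq:accuracy}
\end{equation}
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:exact}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
We gave a short proof of the steady-state mean-square theorem for diffusion LMS with rank-deficient data, with no added hypothesis. Summing block lengths shows that the noise cannot excite the eigenvalue at one, after which the calculation is the one for a stable network. A quantitative version of the same inequality shows that the true mean-square error also converges, and that the formula describes it up to a relative error of the order of the step-size.

\appendices
\section{Mean Error Convergence}
\label{app:mean}
\emph{Theorem~\ref{thm:stable}:} The first claim follows from (\ref{eq:mean}). The matrices $\cA_1^T$ and $\cA_2^T$ form convex combinations of blocks, so $\|\cB x\|_{b,\infty}\leq\gamma\|x\|_{b,\infty}$ with $\gamma=\max_k\|I-\mu_kR_k\|\leq1$. Thus $\|\E\tw_i\|_{b,\infty}$ is nonincreasing, which gives (\ref{eq:bounded}). If $\cR$ is nonsingular, then $\rho(\cB)\leq\gamma<1$ by (\ref{eq:strict}).

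\emph{Theorem~\ref{thm:mean}:} By (\ref{eq:mean}), $\E\tw_i\to\cP\,\E\tw_{-1}$, that is,
\begin{equation}
\E\w_i\to\cP\,\E\w_{-1}+(I-\cP)(\one\otimes w^o).
\label{eq:direct}
\end{equation}
We have $I-\cB=(I-\cS)(I-\cP)$, where the factors commute and the second is idempotent. Hence $(I-\cB)^-(I-\cB)=I-\cP$, and multiplication by $I-\cP$ changes neither $I-\cB$ nor $(I-\cB)^-$. This gives both identities that define a reflexive generalized inverse, namely $XX^-X=X$ and $X^-XX^-=X^-$ for $X=I-\cB$. Finally, $\cA_1^T$ and $\cA_2^T$ fix $\one\otimes w^o$, so $(I-\cB)(\one\otimes w^o)=\cA_2^T\cM r$. Multiplying by $(I-\cB)^-$ turns (\ref{eq:direct}) into (\ref{eq:meanlimit}).

\section{Proof of Theorem~\ref{thm:ms}}
\label{app:ms}
We first prove (\ref{eq:PY}). Let $y^T$ be a row of $\cP$, and put $z=\cA_2y$. Since $\cP\cB=\cP$, we have $y=\cB^Ty=\cA_1(I-\cM\cR)z$, and therefore $z=\cA_2\cA_1(I-\cM\cR)z$. In blocks,
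\[
z_\ell=\sum_ka_{\ell,k}(I-\mu_kR_k)z_k,
\]
where $[a_{\ell,k}]=A_2A_1$ is nonnegative and its columns sum to one. Taking norms and adding over $\ell$ gives
\begin{equation}
\sum_k\|z_k\|\leq\sum_k\|(I-\mu_kR_k)z_k\|.
\label{eq:key}
\end{equation}
By (\ref{eq:strict}), this is possible only if $R_kz_k=0$ for every $k$. Then (\ref{eq:noise}) gives $z_k^T\bs{g}_{k,i}=0$ almost surely. Hence $y^T\cA_2^T\cM\bs{g}_i=\sum_k\mu_kz_k^T\bs{g}_{k,i}=0$ almost surely, and $y^T\cY=0$. This proves (\ref{eq:PY}).

Now (\ref{eq:split}), (\ref{eq:PY}) and the symmetry of $\cY$ give $\cB^j\cY(\cB^T)^j=\cS^j\cY(\cS^T)^j$ for all $j\geq0$. The $j$-th term of the sum in (\ref{eq:xi}) is therefore
\[
\Tr\big((\cS^T)^j\Sigma\cS^j\cY\big)=\vc(\cY)^T\cF^j\vc(\Sigma).
\]
Since $\rho(\cF)=\rho(\cS)^2<1$, we have $\sum_{j\geq0}\cF^j=(I-\cF)^{-1}$. The first term of (\ref{eq:xi}) tends to $\E\|\tw_{-1}\|^2_{\cP^T\Sigma\cP}$ because $\cB^{i+1}\to\cP$. Together these give (\ref{eq:mslimit}).

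\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}
We begin by measuring the loss of length behind (\ref{eq:key}). For any block vector $y$, put $z=\cA_2y$ and
\[
q(y)\triangleq\sum_k\big(\mu_kz_k^TR_kz_k\big)^{1/2}.
\]
Since $(1-t)^2+t\leq1$ on $[0,1]$, the planar vector
\[
\Big(\|(I-\mu_kR_k)z_k\|,\ \big(\mu_kz_k^TR_kz_k\big)^{1/2}\Big)
\]
has length at most $\|z_k\|$. Add these vectors over $k$. As in (\ref{eq:key}), $\cA_1$ and $\cA_2$ do not increase $\|\cdot\|_{b,1}$, so the triangle inequality gives $\|\cB^Ty\|_{b,1}^2+q(y)^2\leq\|y\|_{b,1}^2$. Telescoping along $y^{(j)}=(\cB^T)^jy$, we obtain
\begin{equation}
\sum_{j\geq0}q(y^{(j)})^2\leq\|y\|_{b,1}^2 .
\label{eq:telescope}
\end{equation}

Next let $\cD(K)\triangleq\E[(\bs{\cB}_i-\cB)K(\bs{\cB}_i-\cB)^T]$. Given $K\geq0$, take a random vector $\bs{x}$, independent of the data, with $\E[\bs{x}\bs{x}^T]=K$. Each block $\bs{f}_k$ of $\cA_1^T\bs{x}$ is a convex combination of blocks of $\bs{x}$, so $\E[\bs{f}_k\bs{f}_k^T]\leq\nu(K)I$. Minkowski's inequality and (\ref{eq:beta}) give
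\begin{align}
y^T\cD(K)y&=\E\Big(\sum_k\mu_kz_k^T(\bs{R}_{k,i}-R_k)\bs{f}_k\Big)^2\nonumber\\
&\leq\beta\,\nu(K)\Big(\sum_k\mu_k\big(z_k^TR_kz_k\big)^{1/2}\Big)^2\nonumber\\
&\leq\epsilon\,\nu(K)\,q(y)^2.
\label{eq:D}
\end{align}

For a sequence $X=(X_i)_{i\geq-1}$ of positive semidefinite matrices, define another such sequence by $(\cT X)_{-1}=0$ and
\[
(\cT X)_i=\sum_{j=0}^i\cB^j\cD(X_{i-1-j})(\cB^T)^j .
\]
Apply (\ref{eq:telescope}) and (\ref{eq:D}) to unit vectors $y$ with a single nonzero block. This gives
\begin{equation}
\sup_i\nu\big((\cT X)_i\big)\leq\epsilon\sup_i\nu(X_i).
\label{eq:contract}
\end{equation}
If $X_i\to X_\infty$, the same two bounds allow dominated convergence in $j$, so for every $y$,
\begin{align*}
\lim_{i\to\infty}y^T(\cT X)_iy&=\sum_{j\geq0}(y^{(j)})^T\cD(X_\infty)y^{(j)}\\
&\leq\epsilon\,\nu(X_\infty)\|y\|_{b,1}^2 .
\end{align*}
Thus $\cT X$ converges as well, and $\nu$ of its limit is at most $\epsilon\,\nu(X_\infty)$.

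Finally, (\ref{eq:error}) and Assumption~\ref{assm} give the exact recursion
\[
K_i=\cB K_{i-1}\cB^T+\cD(K_{i-1})+\cY .
\]
As sequences, this says $K=\hat K+\cT K$. Since $(\cT^mK)_i=0$ for $m\geq i+2$, iteration gives $K=\sum_{m\geq0}\cT^m\hat K$. By (\ref{eq:contract}) and the bound $\|X_i\|\leq N\nu(X_i)$ for $X_i\geq0$, this series converges uniformly in $i$. We may therefore let $i\to\infty$ term by term. The term $m=0$ tends to $\hat K_\infty$, and the $m$-th term tends to a positive semidefinite matrix on which $\nu$ is at most $\epsilon^m\nu(\hat K_\infty)$. Summing over $m\geq1$ proves the theorem.

\end{document}
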